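# PROJECTION PURSUIT DENSITY APPROXIMATION WITH REFITTING: DIMENSION-FREE RATES FOR BOUNDED GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

Projection pursuit density approximation builds up a density from a product of ridge functions. We add one of two simple kinds of refitting to Huber's procedure. With either, it converges in relative entropy whenever the initial relative entropy is finite. For a standard normal convolved with any distribution on a ball of radius $R$, and with the usual normal start, $N$ ridge factors achieve an error of at most $CN^{-\alpha}$. The constants $C$ and $\alpha>0$ depend only on $R$, and not on the dimension. No product of ridge functions attains a dimension-free rate faster than polynomial on this class.

## I. Generalities.

**1. Introduction.** Multiplicative ridge expansions of a density were introduced by Friedman, Stuetzle and Schroeder (1984). Huber (1985) isolated their population version, projection pursuit density approximation (PPDA), and proved that it converges weakly. His Proposition 14.3 asserts uniform and $L_1$-convergence for densities with a Gaussian convolution component. It gives no rate, so it leaves open whether the number of factors must explode with the dimension.

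We treat PPDA with refitting, and go beyond the $L_1$-assertion in two respects. First, convergence holds in relative entropy, and no Gaussian component is needed. Second, if there is a Gaussian component and the other component is bounded, the rate is polynomial and free of the dimension. The main ingredient is an inequality which does not involve any algorithm: a density whose one-dimensional marginals are close to those of such a mixture must be nearly as far from the normal start as the mixture itself (Proposition 9.1).

We make no claim about uniform convergence, or about PPDA without refitting. Nor do we use Huber's Proposition 14.3. Its proof identifies the conditional densities of a convolution with convolutions of conditional densities, and this fails already for correlated normal variables.

Jones (1987) proved strong convergence of the additive analogue, projection pursuit regression. Touboul (2010) studies a version of PPDA with the arguments of relative entropy interchanged. Wang, Huang, Gong and Zhang (2025) bound the sampling error of a fixed number of multiplicative steps. Wang, Huang and Zhang (2026) obtain rates for additive greedy fits of density ratios. As in Barron (1993), such rates rest on a ridge representation with controlled coefficients. In our problem the density ratio is a mixture of ridge functions, but it is its *logarithm* that has to be expanded, and the required control must be proved. Dimension-free inequalities between divergences of two bounded Gaussian mixtures are due to Jia, Polyanskiy and Wu (2023) and Lee and Ma (2026). Here one of the two densities has to be arbitrary. I know of no earlier dimension-free polynomial rate for products of ridge functions on this class.

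**2. Definitions and results.** For a density $f$ on $\mathbb R^d$ and a unit vector $a$, let $f_a$ be the marginal density of $a^Tx$. Put

$$E(f,g)=\int f\log(f/g),\qquad E^*(f,g)=\sup_aE(f_a,g_a).$$

Expectations are written "ave." We fix a target $f$ and a starting density $g^{(0)}$ with

$$D=E(f,g^{(0)})<\infty .$$

A *step in direction* $a$ replaces the current density $g$ by $g(x)f_a(a^Tx)/g_a(a^Tx)$. It lowers $E(f,g)$ by exactly $E(f_a,g_a)$ (Huber, 1985, Lemma 13.1). We call this amount the *gain*. A step is *standard* if its gain is at least $\frac12E^*(f,g)$; exact maximization is a special case. We consider two procedures, and in both $g^{(k)}$ denotes the density after $k$ steps.

**Rescaled PPDA.** All steps are standard. Immediately before some of them, $g$ is *rescaled*: it is replaced by a member of the family

$$g_\theta\propto g^\theta\,(g^{(0)})^{1-\theta}\,1_{\{g>0\}},\qquad 0\le\theta\le1,$$

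that minimizes $E(f,g_\theta)$. This is to be done infinitely often, but it may be done arbitrarily rarely.

**Backfitted PPDA.** There is no rescaling, but old directions are preferred. Let $N_k$ be the number of distinct directions in the first $k$ steps. Let $\delta_k^\circ$ be the largest value of $E(f_a,g_a^{(k)})$ among these directions, with $\delta_0^\circ=0$. If $k\ge1$ and

$$kN_k\,\delta_k^\circ\ge E^*(f,g^{(k)}),$$

take a step in an old direction attaining $\delta_k^\circ$. Otherwise take a standard step.

In both procedures $E(f,g)$ never increases, so the gains sum to at most $D$. Moreover, $g^{(k)}/g^{(0)}$ is a product of ridge functions, one for each distinct direction. Rescaling is the device of Petrova (2015) and Gao and Petrova (2015), applied here to $\log(g/g^{(0)})$.

**THEOREM 2.1.** *If $D<\infty$, then for both procedures $E(f,g^{(k)})\to0$. In particular, $g^{(k)}\to f$ in $L_1$.*

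Let $\mathcal F(R)$ be the class of densities, in any dimension, of sums $Y+Z$ of independent vectors, where $Z$ is normal $N(0,\Gamma)$ with $\Gamma$ nonsingular, and

$$|\Gamma^{-1/2}(Y-\operatorname{ave}Y)|\le R .$$

**THEOREM 2.2.** *For each $R>0$ there are constants $C$ and $\alpha>0$, depending only on $R$, with the following property. Let $f\in\mathcal F(R)$, and let $g^{(0)}$ be the normal density with the mean and covariance of $f$. Then for $k\ge1$,*

$$E(f,g^{(k)})\le Ck^{-\alpha}\quad\text{for PPDA rescaled before every step,}$$

$$E(f,g^{(k)})\le CN_k^{-\alpha}\quad\text{for backfitted PPDA.}$$

*One may take $\alpha=\exp\{-c(1+R^2)\}$ with an absolute constant $c$.*

The second bound counts ridge factors, not steps. The theorem covers the application for which Huber's proposition was intended, a Gaussian kernel estimate with bandwidth $\sigma$. There $R=\max_i|x_i-\bar x|/\sigma$, and the sample size and the dimension enter only through $R$.

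## II. Convergence in relative entropy.

**3. How much entropy do the marginals force?** Put

$$V(q,f)=\sup_a\int|q_a-f_a|,\qquad \omega(\eta)=D-\inf\{E(q,g^{(0)}):V(q,f)\le\eta\},$$

where $q$ runs over all probability densities. The function $\omega$ is nondecreasing and lies between $0$ and $D$. Pinsker's inequality gives $V(g,f)\le\{2E^*(f,g)\}^{1/2}$.

**LEMMA 3.1.** *We have $\omega(\eta)\to0$ as $\eta\to0$. Furthermore,*

$$E(f,g)+E(q,g^{(0)})\le D+\varepsilon\quad\text{implies}\quad E(f,g)\le\omega(V(q,f))+\varepsilon. \tag{3.1}$$

PROOF. The characteristic functions of $q$ and $f$ differ by at most $V(q,f)$. Hence $V(q_n,f)\to0$ implies weak convergence. The first assertion follows because relative entropy is weakly lower semicontinuous. The second is immediate from the definition of $\omega$. ∎

With $q=g$ and $\varepsilon=0$, the hypothesis in (3.1) is the Pythagorean inequality of Csiszár (1975). The purpose of refitting is to secure it, at least approximately.

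**4. Rescaling.**

**PROPOSITION 4.1.** *If $m\ge1$ of the first $k$ steps of rescaled PPDA were preceded by a rescaling, then*

$$E(f,g^{(k)})\le\omega\big(2\sqrt{D/m}\big).$$

PROOF. Consider a rescaling of $g$. The function $S=\log(g/g^{(0)})$ is $f$-integrable, and

$$E(f,g_\theta)=D-\theta\int Sf+\Lambda(\theta),\qquad \Lambda(\theta)=\log\int_{g>0}e^{\theta S}g^{(0)} .$$

The function $\Lambda$ is continuous on $[0,1]$, so a minimizer exists. By monotone convergence, the left derivative of $\Lambda$ at $\theta>0$ is $\int Sg_\theta$. A minimizer $\theta>0$ therefore satisfies $\int Sg_\theta\le\int Sf$, whence

$$E(g_\theta,g^{(0)})\le\theta\int Sf-\Lambda(\theta)=D-E(f,g_\theta).$$

For $\theta=0$ this holds with equality. By (3.1), $E(f,g_\theta)\le\omega(\{2E^*(f,g_\theta)\}^{1/2})$.

One of the $m$ steps in question has gain at most $D/m$. Just before it, $E^*\le2D/m$. The assertion follows because $E(f,g)$ does not increase afterwards. ∎

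**5. Backfitting.** Here we adapt the argument of Jones (1987). Since the multipliers may be unbounded, we apply (3.1) with a trimmed version $q$ of the current density.

**LEMMA 5.1.** *Let $\tau>0$. In backfitted PPDA, if $E^*(f,g^{(k)})\le\tau^4$ and $kN_k\delta_k^\circ\le\tau^4$, then*

$$E(f,g^{(k)})\le\omega(2\tau)+(8D+31)\tau. \tag{5.1}$$

PROOF. For $\tau>1/8$ the right side is at least $D$, so let $\tau\le1/8$. If $k=0$, use (3.1) with $q=g^{(0)}$. Now let $k\ge1$, and write $g,N,\delta$ for $g^{(k)},N_k,\delta_k^\circ$. Recall that $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ is at most $E(p,q)$, is at most $\int|p-q|$, and does not increase on passing to marginals.

Let $B$ be the set on which $g_a(a^Tx)\le(1+\tau)^2f_a(a^Tx)$ for all $N$ old directions. Where one of these inequalities fails, $(\sqrt{g_a}-\sqrt{f_a})^2\ge\tau^2g_a/4$. Hence

$$\kappa=\int_{B^c}g\le4N\delta/\tau^2\le4\tau^2\le\tau/2 .$$

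Put $q=g1_B/(1-\kappa)$. Then $\int|q-g|=2\kappa$, and so $V(q,f)\le\tau+\sqrt2\,\tau^2\le2\tau$.

For an old direction $a$ we have

$$q_a\le\frac{(1+\tau)^2}{1-\tau/2}\,f_a\le(1+3\tau)f_a .$$

Thus $r_a=q_a/f_a-1$ satisfies $r_a\le3\tau$ and

$$\int r_a^2f_a\le5H^2(q_a,f_a)\le5(4\kappa+2\delta)\le90N\delta/\tau^2. \tag{5.2}$$

Suppose that step $j$ has direction $a$, multiplier $e^{\ell_j}$ and gain $\delta_j$. Then $\int\ell_jf_a=\delta_j$ and $\int e^{-\ell_j}f_a\le1$, so

$$\int(e^{-\ell_j}-1+\ell_j)f_a\le\delta_j .$$

For real $\ell$ and $v\le1$, maximization over $\ell$ shows that

$$\ell v-(e^{-\ell}-1+\ell)\le(1-v)\log(1-v)+v\le v^2 .$$

Take $v=r_a/(3\tau)$, integrate against $f_a$, and use (5.2). This gives

$$\int\ell_jq_a=\delta_j+\int\ell_jr_af_a\le\delta_j+3\tau\delta_j+30N\delta/\tau^3 .$$

Now $\log(g/g^{(0)})$ is the sum of the $k$ ridge functions $\ell_j$, and $\sum\delta_j=D-E(f,g)$. Summing over $j$, and using $-\log(1-\kappa)\le\tau$, we obtain

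$$E(q,g^{(0)})\le D-E(f,g)+(3D+31)\tau .$$

Apply (3.1). ∎

**PROPOSITION 5.2.** *Backfitted PPDA satisfies (5.1) for all $k\ge1$ with $\tau=(2D/N_k)^{1/4}$, and $E(f,g^{(k)})\to0$.*

PROOF. We may assume $D>0$. At least $N_k$ of the first $k$ steps were taken under the second alternative of the rule. One of these, say the one applied to $g^{(j)}$, has gain at most $D/N_k$. Then

$$jN_j\delta_j^\circ\le E^*(f,g^{(j)})\le2D/N_k,$$

and Lemma 5.1 gives the bound. If $N_k\to\infty$, convergence follows from Lemma 3.1.

Suppose that $N_k$ stays bounded, and let $\delta_k$ be the gain of the step applied to $g^{(k)}$. Under either alternative,

$$\max\{E^*(f,g^{(k)}),\,kN_k\delta_k^\circ\}\le2kN_k\delta_k\qquad(k\ge1).$$

Since $\sum\delta_k<\infty$, we have $\liminf k\delta_k=0$. So Lemma 5.1 applies along a subsequence with $\tau\to0$, and monotonicity completes the proof. ∎

Theorem 2.1 follows from Lemma 3.1 and Propositions 4.1 and 5.2. To obtain rates we must estimate $\omega$.

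## III. Reciprocals of Laplace transforms.

**6. A scale of norms.** Let $\gamma$ be the standard normal measure, or its density, on a Euclidean space of any finite dimension. Let $\|\cdot\|_p$ be the norm of $L_p(\gamma)$. Let $\mathcal A$ be the algebra of functions

$$\psi(x)=\int e^{i\xi^Tx}\mu(d\xi),$$

where $\mu$ is a finite complex measure, and let $\|\psi\|_{\mathcal A}$ be the total variation of $\mu$. This norm is submultiplicative and dominates the supremum norm. Taking real parts does not increase it. For probability densities $q$ and $f$,

$$\Big|\int\psi\,(q-f)\Big|\le\|\psi\|_{\mathcal A}\,V(q,f). \tag{6.1}$$

For $F\in L_2(\gamma)$ and $0<\lambda<1$, we use the usual quantities of real interpolation,

$$K(\eta,F)=\inf_{\psi\in\mathcal A}\{\|F-\psi\|_2+\eta\|\psi\|_{\mathcal A}\},\qquad [F]_\lambda=\sup_{\eta>0}\eta^{-\lambda}K(\eta,F).$$

Three properties will be needed.

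(i) A constant $c$ has $[c]_\lambda\le|c|$.

(ii) $K(\eta,\cdot)$ is a seminorm dominated by $\|\cdot\|_2$. Hence it, and therefore also $[\,\cdot\,]_\lambda$, obeys the triangle inequality for integrals that converge absolutely in $L_2(\gamma)$.

(iii) If $u\in\mathcal A$ is a nonzero function of one coordinate and $F$ is a function of the others, then

$$[u\otimes F]_\lambda\le\|u\|_2^{1-\lambda}\|u\|_{\mathcal A}^\lambda\,[F]_\lambda .$$

Indeed, approximants of the form $u\otimes\psi$ give $K(\eta,u\otimes F)\le\|u\|_2\,K(\eta\|u\|_{\mathcal A}/\|u\|_2,F)$.

For $n\ge1$, let $\mathcal G_n(R)$ be the class of functions, in any dimension, of the form

$$G=L^{-n},\qquad L(x)=\int e^{y^Tx}\nu(dy),$$

where $\nu$ is a finite, nonzero, positive measure on $\{|y|\le R\}$. Our aim is to bound $[1/L]_\lambda$. The higher powers appear because

$$\nabla G=-n\int y\,e^{y^Tx}L^{-n-1}\nu(dy). \tag{6.2}$$

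All these functions and their derivatives grow at most exponentially, which justifies the differentiations under Gaussian integrals below.

**7. Removing one direction at a time.** The first lemma shows that each use of (6.2) costs only a fixed factor, apart from the explicit $n$.

**LEMMA 7.1.** *For $G=L^{-n}\in\mathcal G_n(R)$,*

$$\int\|e^{y^Tx}L^{-n-1}\|_4\,\nu(dy)\le e^{6R^2}\|G\|_4 .$$

PROOF. Let $\pi$ be the probability measure proportional to $G^4\gamma$. Since $\log L$ is convex, $\pi$ has a log-concave density with respect to $\gamma$. By Bakry and Émery (1985), every such measure satisfies

$$\int F^2\log\frac{F^2}{\int F^2d\pi}\,d\pi\le2\int|\nabla F|^2d\pi .$$

Put $p_y=e^{y^Tx}/L$, so that $|\nabla\log p_y|\le2R$. Following Herbst's argument, take $F=p_y^{r/2}$. This yields $(d/dr)\log\|p_y\|_{L_r(\pi)}\le2R^2$. Integrating over $1\le r\le4$, we get

$$\|p_yG\|_4=\|G\|_4\,\|p_y\|_{L_4(\pi)}\le e^{6R^2}\|G\|_4\int p_y\,d\pi .$$

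Finally, $\int p_y\,\nu(dy)=1$ identically in $x$. ∎

For $0\le t\le1$ put $v=(1-t^2)^{1/2}$ and $T_tF(x)=\operatorname{ave}F(tx+vZ)$, with $Z$ standard normal. Gaussian integration by parts gives

$$\frac d{dt}T_tG=x^TT_t\nabla G-\operatorname{div}T_t\nabla G. \tag{7.1}$$

In one dimension and for $0<t<1$, we have $T_tF(x)=\int M_t(x,s)F(s)\gamma(ds)$, where

$$M_t(x,s)=v^{-1}e^{s^2/2}e^{-z^2/2},\qquad z=(tx-s)/v .$$

Define

$$u_{t,s}(x)=\Big(x-\frac\partial{\partial x}\Big)M_t(x,s)=\frac{x-ts}{v^2}\,M_t(x,s)=\frac{s+z/v}{tv}\,e^{s^2/2}e^{-z^2/2}.$$

The measure $M_t(x,s)\gamma(dx)$ is $N(ts,v^2)$, and $M_t\le v^{-1}e^{s^2/2}$. The functions $e^{-z^2/2}$ and $ze^{-z^2/2}$ have $\mathcal A$-norm at most 1. Therefore

$$\|u_{t,s}\|_2\le v^{-3/2}e^{s^2/4},\qquad \|u_{t,s}\|_{\mathcal A}\le(1+|s|)\,t^{-1}v^{-2}e^{s^2/2},$$

and

$$c(t,s):=\|u_{t,s}\|_2^{3/4}\|u_{t,s}\|_{\mathcal A}^{1/4}\le t^{-1/4}(1-t)^{-13/16}(1+|s|)^{1/4}e^{5s^2/16}.$$

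Since $\frac43\cdot\frac5{16}<\frac12$, there is an absolute constant $C_0$ with $\|c(t,\cdot)\|_{4/3}\le C_0t^{-1/4}(1-t)^{-13/16}$. We put

$$w_R(t)=C_0Re^{6R^2}t^{-1/4}(1-t)^{-13/16}. \tag{7.2}$$

This function is integrable on $(0,1)$.

**LEMMA 7.2.** *Let $0<\lambda\le1/4$, $0\le\rho<1$ and $A,b>0$, with $b\int_\rho^1w_R\le1/2$. Assume that*

$$[T_\rho G]_\lambda\le Ab^n\|G\|_4\quad\text{for all }n\ge1\text{ and all }G\in\mathcal G_n(R).$$

*Then $[G]_\lambda\le A(2b)^n\|G\|_4$ for all such $n$ and $G$.*

PROOF. Put $b(t)=b/(1-b\int_\rho^tw_R)$. Then $b'(t)=w_R(t)b(t)^2$ and $b(1)\le2b$. We prove

$$[T_\tau G]_\lambda\le A\,b(\tau)^n\|G\|_4,\qquad\rho\le\tau\le1, \tag{7.3}$$

by induction on the dimension, for all $n$ at once. In dimension 0 we have $T_\tau G=T_\rho G$, and (7.3) follows from the hypothesis.

For $y\ne0$, put $e=y/|y|$ and write $x=x_1e+x'$ with $x'\perp e$. The function

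$$G_{y,s}(x')=L(se+x')^{-n-1}$$

belongs to $\mathcal G_{n+1}(R)$, in one dimension less. Insert (6.2) into (7.1), and apply $T_t$ separately in $x_1$ and in $x'$. This gives

$$T_\tau G=T_\rho G-n\int_\rho^\tau\!\!\int_{y\ne0}\!\int|y|\,e^{|y|s}\;u_{t,s}\otimes T_tG_{y,s}\;\gamma(ds)\,\nu(dy)\,dt. \tag{7.4}$$

By Hölder's inequality in $s$ and Lemma 7.1,

$$\begin{aligned}\iint|y|\,e^{|y|s}c(t,s)\|G_{y,s}\|_4\,\gamma(ds)\,\nu(dy)&\le R\,\|c(t,\cdot)\|_{4/3}\int\|e^{y^Tx}L^{-n-1}\|_4\,\nu(dy)\\&\le w_R(t)\|G\|_4 .\end{aligned}\tag{7.5}$$

Since $\|u\|_2\le\|u\|_{\mathcal A}$, both $\|u_{t,s}\|_2$ and $\|u_{t,s}\|_2^{1-\lambda}\|u_{t,s}\|_{\mathcal A}^\lambda$ are at most $c(t,s)$. In particular, (7.4) converges absolutely in $L_2(\gamma)$. By (iii) and the induction hypothesis,

$$[u_{t,s}\otimes T_tG_{y,s}]_\lambda\le c(t,s)\,A\,b(t)^{n+1}\|G_{y,s}\|_4 .$$

Now (ii), (7.4) and (7.5) yield

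$$[T_\tau G]_\lambda\le A\|G\|_4\Big\{b^n+n\int_\rho^\tau w_R(t)\,b(t)^{n+1}dt\Big\}=A\,b(\tau)^n\|G\|_4 .\qquad∎$$

**8. From small to large radius.** For small $R$, Lemma 7.2 carries us all the way from $t=0$ to $t=1$. For large $R$ it covers only a short final stretch, and the remaining distance is bridged by extrapolation.

**PROPOSITION 8.1.** *For each $R\ge1$ there is a $\lambda\in(0,1/8]$, with $\lambda\ge\exp(-cR^2)$ for an absolute constant $c$, such that*

$$[G]_\lambda\le3\cdot4^n\|G\|_4\quad\text{for all }n\ge1\text{ and all }G\in\mathcal G_n(R).$$

PROOF. Choose an absolute constant $R_0\in(0,1/4]$ with $\int_0^1w_{R_0}\le1/2$. Since $T_0G$ is constant, Lemma 7.2 applies to $\mathcal G_n(R_0)$ with $\rho=0$ and $A=b=1$. Thus $[G]_{1/4}\le2^n\|G\|_4$ on this class.

Now let $G\in\mathcal G_n(R)$ and $0\le z\le\rho_0:=R_0/R$. For each fixed $\zeta$, the function $x\mapsto G(zx+\sqrt{1-z^2}\,\zeta)$ belongs to $\mathcal G_n(R_0)$. The average of its $L_4$-norm over standard normal $\zeta$ is at most $\|G\|_4$. So by (ii),

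$$[T_zG]_{1/4}\le2^n\|G\|_4,\qquad0\le z\le\rho_0. \tag{8.1}$$

Choose $\rho\in[1/2,1)$ with $\int_\rho^1w_R\le1/4$. By (7.2) this is possible with $1-\rho\ge\exp(-c_1R^2)$, for an absolute constant $c_1$.

For an integer $J\ge1$, take the nodes $z_i=i\rho_0/J$, $1\le i\le J$. Let $c_i$ be the values of their Lagrange polynomials at $\rho$. Then

$$\sum_i|c_i|\le\sum_i\frac{(J/\rho_0)^{J-1}}{(i-1)!\,(J-i)!}=\frac{(2J/\rho_0)^{J-1}}{(J-1)!}\le W^J,\qquad W=2e/\rho_0 .$$

The error $\rho^j-\sum_ic_iz_i^j$ vanishes for $j<J$. For $j\ge J$, the divided difference form of the interpolation remainder shows that it equals

$$\rho^j\prod_i(1-z_i/\rho)\sum_{l=0}^{j-J}\sigma_l(z_1/\rho,\dots,z_J/\rho),$$

where $\sigma_l$ is the sum of all monomials of degree $l$. The full series $\sum_{l\ge0}\sigma_l$ equals $\prod_i(1-z_i/\rho)^{-1}$. Hence the error lies between $0$ and $\rho^J$ for every $j$.

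The operator $T_z$ multiplies Hermite polynomials of degree $j$ by $z^j$. It follows that $\|T_\rho G-\sum_ic_iT_{z_i}G\|_2\le\rho^J\|G\|_2$. Together with (8.1), this gives

$$K(\eta,T_\rho G)\le\big(\rho^J+2^nW^J\eta^{1/4}\big)\|G\|_4 ,$$

which is trivially true for $J=0$ as well.

Put $\lambda=(1-\rho)/(8\log W)$. For $\eta<1$, let $J$ be the integer part of $\log(1/\eta)/(8\log W)$. Then $\rho^J\le2\eta^\lambda$ and $W^J\eta^{1/4}\le\eta^{1/8}\le\eta^\lambda$. For $\eta\ge1$, use $K(\eta,T_\rho G)\le\|G\|_4$. We conclude that

$$[T_\rho G]_\lambda\le3\cdot2^n\|G\|_4 .$$

Apply Lemma 7.2 once more, now with $A=3$ and $b=2$. ∎

## IV. Densities with a Gaussian component.

**9. The entropy inequality.** Approximation in $L_2(\gamma)$ does not by itself bound $\omega$, because the competing density $q$ may put mass just where the approximation is bad. We need an approximation that errs on one side only. It will be obtained by squaring the error, a device used for Boolean formulas by Bazzi (2009) and Razborov (2009).

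**PROPOSITION 9.1.** *Let $R\ge1$ and $f\in\mathcal F(R)$, and let $g^{(0)}$ be the normal density with the mean and covariance of $f$. Then every probability density $q$ satisfies*

$$E(q,g^{(0)})\ge E(f,g^{(0)})-C\,V(q,f)^\beta .$$

*Here $C$ depends only on $R$, and $\beta=(5+6/\lambda)^{-1}$ with $\lambda$ as in Proposition 8.1.*

PROOF. Throughout, $C$ denotes constants depending only on $R$. The statement is affine invariant. So we may assume that $\Gamma=I$, that $\operatorname{ave}Y=0$, and that $Y$ has a diagonal covariance matrix. Then

$$L=f/\gamma=\operatorname{ave}\exp(Y^Tx-|Y|^2/2).$$

Jensen's inequality gives $L\ge e^{-R^2/2}$, and Minkowski's inequality gives $\|L\|_p\le e^{(p-1)R^2/2}$. By Lemma 12.4 of Huber (1985) and the convexity of relative entropy,

$$D\le E(f,\gamma)\le R^2/2. \tag{9.1}$$

Put $M=3+6/\lambda$. In view of (9.1), it suffices to show that if $0<\varepsilon<1/2$ and $V(q,f)\le\varepsilon^{M+2}$, then $E(q,g^{(0)})\ge D-C\varepsilon$.

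*Truncation.* Put

$$U(z)=\varepsilon^{-1}\exp\{-|z-\log(1/\varepsilon)|\},\qquad\tilde L(x)=\operatorname{ave}U(Y^Tx-|Y|^2/2).$$

Since $e^{-|z|}$ is a characteristic function, $\|\tilde L\|_{\mathcal A}\le1/\varepsilon$. We have $U(z)=e^z$ when $e^z\le1/\varepsilon$, and $0\le e^z-U(z)\le\varepsilon^5e^{6z}$ for all $z$. Hence

$$0\le\tilde L\le L,\qquad\|L-\tilde L\|_2\le C\varepsilon^5. \tag{9.2}$$

*A majorant for the reciprocal.* Fix $s\in[\varepsilon,1/\varepsilon]$ and put $P=\tilde L+s$. Then $P\ge\varepsilon$ and $\|P\|_{\mathcal A}\le2/\varepsilon$.

The function $1/(L+s)$ belongs to $\mathcal G_1(R)$, since adding $s$ amounts to adding an atom at $y=0$. It is bounded by $e^{R^2/2}$. Apply Proposition 8.1 with $\eta=\varepsilon^{3/\lambda}$, and note that $\|1/P-1/(L+s)\|_2\le C\varepsilon^3$ by (9.2). We obtain a real $\psi$ with

$$\|\psi-1/P\|_2\le C\varepsilon^3,\qquad\|\psi\|_{\mathcal A}\le C\varepsilon^{-3/\lambda}.$$

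Define

$$\chi=2\psi-P\psi^2+\varepsilon^{-1}(1-P\psi)^2 .$$

Then $\|\chi\|_{\mathcal A}\le C\varepsilon^{-M}$. Moreover, $\chi-1/P=(1-P\psi)^2(1/\varepsilon-1/P)$, so that at every point

$$0\le\chi-1/P\le4\varepsilon^{-3}(\psi-1/P)^2 .$$

We integrate this against $f=L\gamma$, treating the sets $L\le1/\varepsilon$ and $L>1/\varepsilon$ separately:

$$\int(\chi-1/P)f\le C\varepsilon^2+C\varepsilon^{-M}\,\varepsilon^{M+2}\int L^{M+3}d\gamma\le C\varepsilon^2 .$$

With (6.1) it follows that

$$\int\frac q{\tilde L+s}\le\int\chi q\le\int\chi f+C\varepsilon^2\le\int\frac f{\tilde L+s}+C\varepsilon^2, \tag{9.3}$$

uniformly in $s$.

*The logarithm.* We have the identity

$$\log(\tilde L+\varepsilon)=\log(1/\varepsilon)+\log(1+\varepsilon\tilde L)-\int_\varepsilon^{1/\varepsilon}\frac{ds}{\tilde L+s}.$$

The middle term is nonnegative, and its integral against $f$ is at most $\varepsilon\|L\|_2^2$. Integrating (9.3) over $s$, we get

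$$\int\log(\tilde L+\varepsilon)\,q\ge\int\log(\tilde L+\varepsilon)\,f-C\varepsilon\ge\int f\log L-C\varepsilon. \tag{9.4}$$

The last step uses $\log L-\log(\tilde L+\varepsilon)\le(L-\tilde L)/\varepsilon$, the Schwarz inequality and (9.2).

*The normal start.* Let $v_i=\operatorname{var}Y_i$ and $b_i=v_i/(1+v_i)$. Then $\sum b_i\le R^2$ and $b_i\le\bar b:=R^2/(1+R^2)<1$. For a constant $c_0$ we have $\log(\gamma/g^{(0)})=c_0-Q_1-Q_2$, where

$$Q_1=\tfrac12\sum b_i\min(x_i^2,1/\varepsilon),\qquad Q_2=\tfrac12\sum b_i(x_i^2-1/\varepsilon)_+ .$$

Since $Q_1$ is a sum of bounded ridge functions,

$$\Big|\int Q_1(q-f)\Big|\le\frac{R^2}{2\varepsilon}V(q,f)\le C\varepsilon. \tag{9.5}$$

Next,

$$\exp\{\tfrac12b_i(x_i^2-1/\varepsilon)_+\}\le1+b_i\varepsilon^2x_i^6e^{\bar bx_i^2/2},$$

so that $\int e^{Q_2}d\gamma\le\prod_i(1+Cb_i\varepsilon^2)\le1+C\varepsilon^2$. Hence the bounded function $\varphi=\log(\tilde L+\varepsilon)+c_0-Q_1$ satisfies

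$$\int e^\varphi g^{(0)}=\int(\tilde L+\varepsilon)e^{Q_2}d\gamma\le1+\varepsilon+\frac2\varepsilon\,C\varepsilon^2\le1+C\varepsilon .$$

By (9.4), (9.5) and $Q_2\ge0$,

$$\int\varphi q\ge\int(\log L+c_0-Q_1-Q_2)f-C\varepsilon=D-C\varepsilon .$$

Jensen's inequality now gives

$$E(q,g^{(0)})\ge\int\varphi q-\log\int e^\varphi g^{(0)}\ge D-C\varepsilon .\qquad∎$$

PROOF OF THEOREM 2.2. We may replace $R$ by $\max(R,1)$. Proposition 9.1 says that $\omega(\eta)\le C\eta^\beta$, and $D\le R^2/2$ by (9.1). Propositions 4.1 and 5.2 then give the bounds $Ck^{-\beta/2}$ and $CN_k^{-\beta/4}$. Any positive $\alpha\le\beta/4$ will do, and Proposition 8.1 allows the value stated. ∎

**10. Can fewer factors suffice?** The members of $\mathcal F(R)$ are analytic, so one might hope for a rate faster than any power. This is impossible uniformly in the dimension, however the factors are chosen.

**PROPOSITION 10.1.** *For every $R>0$ and $N\ge1$ there is an $f\in\mathcal F(R)$ in dimension $2N$ with the following property. If $g^{(0)}$ is the normal density with the mean and covariance of $f$, then every density $g=g^{(0)}\prod_{j=1}^Nh_j(a_j^Tx)$ satisfies*

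$$E(f,g)\ge c\,\min(R,1)^8N^{-3},$$

*where $c>0$ is an absolute constant.*

PROOF. Let $r=\min(R,1)/\sqrt{2N}$. Let $X=Y+Z$, with $Y$ uniform on $\{-r,r\}^{2N}$ and $Z$ standard normal. Let $D_1$ be the relative entropy of one coordinate of $X$ with respect to $N(0,1+r^2)$. Then $D=2ND_1$.

Choose an $N\times2N$ matrix $A$ with orthonormal rows whose span contains the $a_j$. We may assume $E(f,g)<\infty$. The densities $g$ and $g^{(0)}$ have the same conditional distributions given $Ax$. So, with a subscript $A$ denoting the density of $Ax$, the chain rule gives

$$E(f,g)\ge D-E(f_A,g_A^{(0)}).$$

By Zamir and Feder (1993), if $X$ has independent, identically distributed coordinates of finite Shannon entropy $h$, and $A$ has $N$ orthonormal rows, then $AX$ has entropy at least $Nh$. As $f_A$ and $g_A^{(0)}$ have the same mean and covariance, this means that $E(f_A,g_A^{(0)})\le ND_1$. Therefore $E(f,g)\ge ND_1$.

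Finally, compare the two one-dimensional characteristic functions at the point 1. Pinsker's inequality gives

$$\sqrt{2D_1}\ge e^{-1/2}\big(e^{-r^2/2}-\cos r\big)\ge e^{-1/2}r^4/16 .\qquad∎$$

Thus, for fixed $R$ and unrestricted dimension, the number of ridge factors needed for accuracy $\varepsilon$ lies between two powers of $1/\varepsilon$. The exponents are far apart, and I do not know the best one. All of this concerns the abstract version of the procedure; sampling errors and the cost of the search for directions have not been treated.
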